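# On Feature Selection: A One-Sample Proof of Logarithmic Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Ng showed that the feature selection algorithm ORDERED-FS needs a number of training examples only logarithmic in the number of irrelevant features. His argument rests on the Vapnik-Chervonenkis uniform convergence theorem for the training data and on Chernoff bounds for the hold-out data. We give a short, self-contained proof that assumes neither. Both are replaced by one inequality, obtained by marking examples at random, counting the possible sets of marked mistakes, and multiplying out a product. The proof uses no ghost sample, no symmetrization, and no tail bound other than Markov's inequality. It gives the full theorem with explicit constants, including its extensions to label noise and inexact search.

## 1 Introduction

How much data does it take to find a few useful features among very many? The main theorem of [Ng, 1998] answers this for the wrapper model. If $r$ of the $f$ available features suffice to predict well, and hypotheses on $r$ given features have VC dimension $r_{VC}$, then ORDERED-FS learns from $O(r_{VC}+r\log f)$ examples, without being told $r$. Following [Kearns, 1996], the proof analyzes training and hold-out testing separately. It is brief because its difficult step, uniform convergence over an infinite class, is quoted from [Vapnik and Chervonenkis, 1971].

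How much work does that step really need? One would like to take a union bound over the labelings that the class gives the sample. This is invalid: hypotheses with the same labeling can have different generalization errors, and any choice of representatives depends on the data. The classical remedy is to draw a second, "ghost" sample, exchange examples between the two samples at random, and apply a concentration bound to the exchange. The shortest versions we know introduce the ghost sample through Jensen's inequality [Devroye and Lugosi, 2001]; see [Portier, 2026] for a recent form that gives tail bounds directly. The argument of [Catoni, 2004] avoids the usual symmetrization but keeps a second sample. For finite set systems, [Csikós and Mustafa, 2020] present a folklore proof without a ghost sample, which applies Chernoff bounds along a nested sequence of samples and solves a recurrence.

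In this paper we work with one sample and turn the union bound around. We write the expected number of mistake patterns as a sum of probabilities of unions, and bound each union from *below* by its most probable member. The resulting terms are those in the expansion of a product, and that product is large whenever a hypothesis looks much better on the sample than it really is. This is Lemma 2, which to our knowledge is new. It serves for the training and hold-out data alike.

The other ingredients are known. The two-stage outline is Ng's. Lemma 1 is the classical bound of [Vapnik and Chervonenkis, 1971, Sauer, 1972, Shelah, 1972], with the usual induction. The count of labelings over all feature sets of a given size appears, for example, in [Fraiman and Li, 2022]. For a single hypothesis, our product and the estimate of its logarithm are standard in betting proofs of the law of large numbers [Shafer and Vovk, 2001], and the expected supremum of such products is an instance of the sum studied by [Shtarkov, 1987]. Counting the configurations that appear in a random subsample is in the spirit of [Clarkson and Shor, 1989]. These works are cited for credit only, since everything we use is proved below.

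## 2 Preliminaries

### 2.1 Feature Selection

We keep the setting of [Ng, 1998]. Inputs have $f\ge2$ features and are drawn i.i.d. from a distribution $D_X$. The label $y$ of an input $x$ is the value $c(x)\in\{0,1\}$ of an arbitrary target concept, flipped independently with probability $\eta\in[0,1/2)$. The noiseless case is $\eta=0$.

A hypothesis $h$ has generalization error $\varepsilon(h)=\Pr[h(x)\ne c(x)]$, and $\hat\varepsilon_S(h)$ is the fraction of a sample $S$ that it misclassifies. We also write

$$p(h)=\Pr[h(x)\ne y]=\eta+(1-2\eta)\,\varepsilon(h),\qquad \kappa=\frac{4}{1-2\eta}. \tag{1}$$

Logarithms are natural, and $\delta\in(0,1)$. As usual, the suprema and events that occur are assumed measurable, which is automatic for countable classes.

### 2.2 The wrapper model

For each $0\le r\le f$ we have a nonempty class $H_r$ of hypotheses on $r$ features, with VC dimension $r_{VC}$. Let $x|_F$ be the restriction of $x$ to a feature set $F$, and put

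$$G_r=\{x\mapsto h(x|_F):\ h\in H_r,\ |F|=r\},\qquad \varepsilon_g(r)=\inf_{h\in G_r}\varepsilon(h).$$

The $m$ examples are split, independently of their values, into a training set $S'$ of size $(1-\gamma)m$ and a hold-out set $S''$ of size $\gamma m$, both nonempty. A wrapper algorithm produces candidates from $S'$ and chooses among them using $S''$.

For $1\le r_{VC}\le m$, we abbreviate

$$v_r=r_{VC}\left(\log\frac{m}{r_{VC}}+1\right).$$

Outside this range we use the customary readings: $v_r=0$ if $r_{VC}=0$, and $v_r=m$ if $r_{VC}>m$.

### 2.3 Counting labelings

A set $A\subseteq\{0,1\}^n$ *shatters* a set of coordinates if every binary pattern on those coordinates occurs in $A$.

**Lemma 1 (Vapnik and Chervonenkis; Sauer; Shelah)** *If $A\subseteq\{0,1\}^n$ shatters no set of more than $d$ coordinates, then $|A|\le s^{-d}(1+s)^n$ for all $0<s\le1$.*

**Proof:** If $n=0$ or $d=0$, then $|A|\le1$. Otherwise let $A_b=\{a\in\{0,1\}^{n-1}:(a,b)\in A\}$ for $b=0,1$. The union $A_0\cup A_1$ shatters at most $d$ coordinates. The intersection shatters at most $d-1$, since any set it shatters is shattered by $A$ together with the last coordinate. By induction on $n$,

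$$|A|=|A_0\cup A_1|+|A_0\cap A_1|\le(s^{-d}+s^{1-d})(1+s)^{n-1}=s^{-d}(1+s)^n.\qquad\square$$

Take $d=r_{VC}$ and $s=d/m$, and note that $(1+d/m)^m\le e^d$. It follows that *$H_r$ gives at most $e^{v_r}$ labelings to any $n\le m$ inputs.* When $r_{VC}=0$ or $r_{VC}>m$, this holds trivially.

## 3 Main Results

We number the theorems as in [Ng, 1998]. The main one is Theorem 3, whose proof does not use Theorem 2.

### Bound for a single hypothesis class

Let $H$ be a nonempty class that gives at most $N$ labelings to any $n$ inputs, and let $S$ consist of $n$ i.i.d. examples. Put $\ell_i(h)=1$ if $h$ misclassifies example $i$, and $\ell_i(h)=0$ otherwise.

**Lemma 2** *For every $t\in[0,1]$,*

$$\mathbb E\,\sup_{h\in H}\ \prod_{i=1}^n\bigl(1+t\,p(h)-t\,\ell_i(h)\bigr)\ \le\ N. \tag{2}$$

**Proof:** Mark each index $i$ with probability $t$, independently of everything else. Let $M(h)$ be the set of marked indices at which $h$ errs. Call $T\subseteq\{1,\dots,n\}$ *visible* if $T=M(h)$ for some $h\in H$. Hypotheses with the same labeling have the same $M(h)$, so at most $N$ sets are visible.

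Fix $T$, and condition only on the examples with indices outside $T$. For a fixed $h$, the events $i\in M(h)$ remain independent. They have probability $t\,p(h)$ for $i\in T$, and $t\,\ell_i(h)$ for $i\notin T$. So $M(h)=T$ has conditional probability

$$w_T(h)=\prod_{i\in T}t\,p(h)\ \prod_{i\notin T}\bigl(1-t\,\ell_i(h)\bigr).$$

The conditional probability that $T$ is visible is therefore at least $\sup_h w_T(h)$. Taking expectations and summing over $T$,

$$N\ \ge\ \sum_T\Pr[T\text{ is visible}]\ \ge\ \sum_T\mathbb E\sup_h w_T(h)\ \ge\ \mathbb E\sup_h\sum_T w_T(h).$$

The last sum is the product in (2), multiplied out. $\square$

**Theorem 1** *With probability at least $1-\delta$, every $\hat h$ that minimizes $\hat\varepsilon_S$ over $H$ satisfies*

$$\varepsilon(\hat h)\le\inf_{h\in H}\varepsilon(h)+\kappa\sqrt{\frac{\log(2N/\delta)}{n}}. \tag{3}$$

**Proof:** Let $t$ be the square root in (3). We may assume $t\le1/2$, as otherwise the bound exceeds 1. By Lemma 2 and Markov's inequality, with probability at least $1-\delta/2$ all the products in (2) are at most $2N/\delta=e^{nt^2}$.

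For $|u|\le1/2$ we have $\log(1+u)\ge u-u^2$, because the difference vanishes at 0 and has derivative $u(1+2u)/(1+u)$. Since $|p(h)-\ell_i(h)|\le1$, taking logarithms of the products gives

$$nt\bigl(p(h)-\hat\varepsilon_S(h)\bigr)-nt^2\le nt^2\qquad\text{for all }h\in H.$$

That is, $p(h)-\hat\varepsilon_S(h)\le2t$. The same argument for the class $\{1-h:h\in H\}$ gives $\hat\varepsilon_S(h)-p(h)\le2t$. So with probability at least $1-\delta$, for all $h\in H$,

$$p(\hat h)\le\hat\varepsilon_S(\hat h)+2t\le\hat\varepsilon_S(h)+2t\le p(h)+4t. \tag{4}$$

By (1), this says $\varepsilon(\hat h)\le\varepsilon(h)+\kappa t$. $\square$

With $H=H_f$, $n=m$ and $N=e^{v_f}$, this is the bound for learning without feature selection.

### Bound for the standard wrapper

STANDARD-WRAP minimizes training error separately for each of the $2^f$ feature sets, and returns the candidate with least hold-out error.

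**Theorem 2** *With probability at least $1-\delta$, the output $\hat h$ of STANDARD-WRAP satisfies*

$$\varepsilon(\hat h)\le\min_{0\le r\le f}\left\{\varepsilon_g(r)+\kappa\sqrt{\frac{v_r+\log(4/\delta)}{(1-\gamma)m}}\right\}+\kappa\sqrt{\frac{f\log2+\log(4/\delta)}{\gamma m}}.$$

**Proof:** Fix an $r$ attaining the minimum, and a set of $r$ features on which the infimum of $\varepsilon$ over $H_r$ is $\varepsilon_g(r)$. Apply Theorem 1 to this class on $S'$, with $N=e^{v_r}$. Then condition on $S'$ and apply it to the $2^f$ candidates on $S''$. Allow failure probability $\delta/2$ each time, and combine the two bounds. $\square$

### Bound for ORDERED-FS

Ng's algorithm ORDERED-FS has two steps, with ties broken arbitrarily:

1. Using $S'$ alone, choose for each $0\le r\le f$ a minimizer $\hat h_r$ of $\hat\varepsilon_{S'}$ over $G_r$.
2. Return a minimizer $\hat h$ of $\hat\varepsilon_{S''}$ over $\{\hat h_0,\dots,\hat h_f\}$.

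**Theorem 3** *With probability at least $1-\delta$, the output $\hat h$ of ORDERED-FS satisfies*

$$\varepsilon(\hat h)\le\min_{0\le r\le f}\left\{\varepsilon_g(r)+\kappa\sqrt{\frac{v_r+r\log f+\log(4/\delta)}{(1-\gamma)m}}\right\}+\kappa\sqrt{\frac{\log(f+1)+\log(4/\delta)}{\gamma m}}. \tag{5}$$

**Proof:** Fix an $r$ attaining the minimum; this choice does not depend on the data. There are at most $f^r$ feature sets of size $r$, so $G_r$ gives at most $f^re^{v_r}$ labelings to any $(1-\gamma)m$ inputs. By Theorem 1, with probability at least $1-\delta/2$,

$$\varepsilon(\hat h_r)\le\varepsilon_g(r)+\kappa\sqrt{\frac{v_r+r\log f+\log(4/\delta)}{(1-\gamma)m}}. \tag{6}$$

Given $S'$, the candidates form a fixed class with at most $f+1$ labelings, and $S''$ is still i.i.d. By Theorem 1 again, with probability at least $1-\delta/2$,

$$\varepsilon(\hat h)\le\min_{0\le k\le f}\varepsilon(\hat h_k)+\kappa\sqrt{\frac{\log(f+1)+\log(4/\delta)}{\gamma m}}. \tag{7}$$

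Together, (6) and (7) give (5). $\square$

Ng states the result with constants depending on $\delta$. For $\eta=0$, splitting the square roots in (5) gives exactly his bound:

$$\varepsilon(\hat h)\le\min_{0\le r\le f}\left\{\varepsilon_g(r)+O\!\left(\sqrt{\frac{r_{VC}}{(1-\gamma)m}\Bigl(\log\frac m{r_{VC}}+1\Bigr)}\right)+O\!\left(\sqrt{\frac{r\log f}{(1-\gamma)m}}\right)\right\}+O\!\left(\sqrt{\frac{\log f}{\gamma m}}\right).$$

The $\log(4/\delta)$ inside the braces is absorbed because $v_r+r\log f\ge\log2$, unless $r=r_{VC}=0$. In that one case $G_0$ is a single function, so $\varepsilon(\hat h_0)=\varepsilon_g(0)$ and (7) alone suffices. For $\eta>0$, the factor $\kappa$ replaces $m$ by $(1-2\eta)^2m$ in each denominator, which is his bound for noisy labels.

Lastly, $v_r/m\to0$ as $m/r_{VC}\to\infty$. So for fixed $\gamma$, $\eta$, $\delta$ and $\epsilon>0$, and any $r\ge1$, a sample of size $O(r_{VC}+r\log f)$ gives $\varepsilon(\hat h)\le\varepsilon_g(r)+\epsilon$ with probability at least $1-\delta$.

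## 4 Discussion and Conclusions

The proof shares Lemma 1, Markov's inequality and the comparison (4) with the shortest earlier route we know. The saving is in the probabilistic core. There, the earlier route introduces a ghost sample, transfers the deviation to it by Jensen's inequality, and inserts random signs by exchangeability. It then conditions on the double sample, sums over its labelings, and bounds the moment generating function of the signs. Here we compute the probability of one event, $M(h)=T$, and sum over $T$, after which the estimate for $\log(1+u)$ finishes the job. No second sample is needed to stand in for the true error, since $p(h)$ enters directly as the chance of a mistake on an example we have not conditioned on.

Inexact search needs no further argument. Suppose the search for $\hat h_r$ is guaranteed only to come within a fixed tolerance $\varepsilon_+(r)$ of the least training error. Then the middle inequality of (4) loses $\varepsilon_+(r)$, and (5) holds with $\varepsilon_+(r)/(1-2\eta)$ added inside the braces. For $\eta=0$, this is the extension announced in Section 5 of [Ng, 1998].

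Lemma 2 also covers consistent hypotheses. At $t=1$, a hypothesis with no training errors has product $(1+p(h))^n$. Hence the probability that some such hypothesis has $p(h)\ge\alpha$ is at most $N(1+\alpha)^{-n}$. This is a one-sample form of the estimate behind the $\epsilon$-net theorem of [Haussler and Welzl, 1987].

We have not optimized the constants. We have also kept the factor $\log(m/r_{VC})$ of the original theorem, which can be removed by the heavier method of chaining [Talagrand, 1994]. It would be interesting to know whether a count like that of Lemma 2 can remove it too.
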